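# HARM THRESHOLDS FOR CONSISTENCY REGULARIZATION FROM TWO HALF-SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistency penalty lowers estimation variance, but it adds bias when the augmentation changes the target. The harm threshold theorem of Anonymous (2026) locates, to leading order, a sample size beyond which the bias dominates in a linear model. Its difficult step is the remainder caused by the random design. The original argument treats this step by a second-order expansion, assuming eighth moments of the features and of the inverse sample covariance. We give a short, self-contained proof of the full theorem without that expansion. The risk depends only on the first two moments of one random matrix. We bound both by pairing the fluctuation of each half of the sample with the inverse Gram matrix of the other half, which reduces the estimate to the variance of an independent sum. Fourth feature moments and second inverse moments suffice, and the remainder is explicit and uniform in the penalty strength.

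## 1 INTRODUCTION

Penalizing disagreement between two views of an input shrinks a predictor toward invariance. If the views have different targets, this shrinkage creates a bias that more data cannot remove, while the variance it saves is of order $1/n$. The main theorem of Anonymous (2026, Theorem 3) quantifies this tradeoff. It expands the risk difference between penalized and ordinary least squares, bounds the bias below by the target conflict, and deduces a threshold for harm.

The leading terms are the classical bias and variance of ridge regression. The work lies in showing that a random design changes them by a relative amount $O(1/n)$, although the sample covariance $\hat\Sigma$ fluctuates on the scale $n^{-1/2}$. The original proof expands around the population matrix $\Sigma$ and states the orders of the resulting terms without writing out their bounds. These terms multiply the fluctuation $\hat\Sigma-\Sigma$ by an inverse computed from the same data. Separating the factors by Cauchy–Schwarz requires a fourth-moment estimate for $\hat\Sigma-\Sigma$, and hence eighth moments of the features.

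We separate the factors by independence. The fluctuation is a sum of contributions from two half-samples, and either half alone bounds the inverse. For each contribution we use the half on which it does not depend. The split occurs only in the analysis, and the estimator is unchanged.

This paper makes two contributions.

- We prove every assertion of the harm threshold theorem from the normal equations, one resolvent identity and the variance of a sum (Theorem 3 and Appendix A). No lemma of the source paper and no concentration inequality is invoked.
- The same argument lowers the moment requirements and gives an explicit sample size beyond which the exact risk difference is positive (Section 4).

The source paper's mixture calculation and mask certificate are separate results, which we do not revisit.

## 2 RELATED WORK

**Augmentation and invariance.** Chen et al. (2020) explain the variance benefit of augmentation through group averaging, and Lin et al. (2024) analyze augmentation as spectral regularization. Mohammad et al. (2026) study a sample-size crossover for hard weight tying under Gaussian design. The theorem proved here is due to Anonymous (2026). Our conflict bound and final two-block substitution follow their Remark 9 and Appendix A.3. What we replace is the argument for their risk expansion, Theorem 7.

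**Random-design regression.** The bias–variance formula conditional on the design goes back to Hoerl & Kennard (1970). The closest treatment of the remainder is that of Mourtada (2022, Theorem 3) for unpenalized least squares under small-ball and fourth-moment conditions. It cancels the linear fluctuation in expectation, then applies Hölder's inequality and lower-tail bounds for the sample covariance. Hsu et al. (2014) obtain high-probability ridge bounds from matrix concentration. Mourtada & Rosasco (2022) give an elementary exchangeability proof for bounded features and a positive definite penalty. Their result is an upper bound with larger leading terms than those needed here. Montiel Olea et al. (2026) obtain the ridge leading terms with error $o(1/n)$ for local parameters, assuming a uniform moment bound on the rescaled estimator. The harm threshold needs a two-sided expansion for a fixed parameter and a possibly singular penalty.

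**Resolvents and decoupling.** Our algebraic tools are standard. Iterating the resolvent identity isolates a centered linear term (for example, van de Geer, 2014, Lemma 2.6.1). Writing the ridge variance through a resolvent and its square is also common (Dobriban & Wager, 2018). A symmetrized form of our matrix $W$ appears in Hsu et al. (2014). Bounding inverse Gram matrices through blocks of observations (Findley & Wei, 2002) and partitioning indices to create independence (Vershynin, 2018, Section 6.1) are established devices. We know of no earlier use of the half-sample pairing for this expansion.

## 3 TARGET CONFLICT AND THE LINEAR MODEL

We fix the model, then relate changes in the target to the bias of the penalty.

### 3.1 Validity and the penalized estimator

Let $x$ be an input, $Ax$ its possibly random augmentation, and $\phi(x)\in\mathbb R^d$ its features. The target is $\eta(x)=\langle\theta^\star,\phi(x)\rangle$, and the response is $y=\eta(x)+\epsilon$.

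**Definition 1 (Validity).** Let $D=\eta(x)-\eta(Ax)$ and fix $\varepsilon_v\ge0$. The output is *valid* when $|D|\le\varepsilon_v$ and *violated* otherwise. Put
$$\pi=\mathbb P[|D|>\varepsilon_v],\qquad \gamma^2=\mathbb E\big[D^2\,\big|\,|D|>\varepsilon_v\big].$$
Valid outputs are *exactly preserved* if $D=0$ almost surely on the valid event.

The feature and all-output penalty matrices are
$$\Sigma=\mathbb E[\phi(x)\phi(x)^\top],\qquad \Sigma_A=\mathbb E\big[(\phi(x)-\phi(Ax))(\phi(x)-\phi(Ax))^\top\big].$$
The second is the source paper's $\Sigma_{\hat V}$ with $\hat V\equiv1$. For $\lambda\ge0$, the estimator and its expected excess risk are
$$\hat\theta_\lambda=\arg\min_\theta\Big\{\frac1n\sum_{i=1}^n\big(y_i-\langle\theta,\phi(x_i)\rangle\big)^2+\lambda\,\theta^\top\Sigma_A\theta\Big\},\qquad \mathcal E_n(\lambda)=\mathbb E\big\|\Sigma^{1/2}(\hat\theta_\lambda-\theta^\star)\big\|^2 .$$
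We study $\Delta_n(\lambda)=\mathcal E_n(\lambda)-\mathcal E_n(0)$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.2 The conflict bound

The two structural assumptions are those of the original theorem.

**Assumption 1 (Marginal preservation).** The inputs $Ax$ and $x$ have the same law.

**Assumption 2 (Two blocks).** There are $\rho,\mu>0$ and an orthogonal projection $P$ of rank $d_1\ge1$ such that $\Sigma P=\rho P$ and $\Sigma_A=\mu P$.

Assumption 2 combines the source paper's simultaneous diagonalizability and two-block reduction. Write $\theta_1^\star=P\theta^\star$ and $B_\infty=\rho\|\theta_1^\star\|^2$.

**Lemma 2 (Conflict bound).** *Under Assumptions 1 and 2,*
$$B_\infty\ \ge\ \frac\rho\mu\,\pi\gamma^2\ \ge\ \frac14\pi\gamma^2 .$$
*The first inequality is an equality when valid outputs are exactly preserved.*

Target conflict therefore forces part of the signal into the penalized block (proof in Appendix A.1).

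## 4 THE HARM THRESHOLD UNDER RANDOM DESIGN

We state the theorem with an explicit remainder, then identify the steps that the new proof removes.

### 4.1 The harm threshold

**Assumption 3 (Sampling).** The training examples are i.i.d., with $\mathbb E[\epsilon\mid\phi]=0$ and $\mathbb E[\epsilon^2\mid\phi]=\sigma^2$, and $\Sigma$ is positive definite. Put $z=\Sigma^{-1/2}\phi(x)$ and $S_m=m^{-1}\sum_{i\le m}z_iz_i^\top$. For some finite $K\ge1$ and integer $m_0\ge1$,
$$v:=\mathbb E\|zz^\top-I\|_F^2<\infty,\qquad \mathbb E\|S_m^{-1}\|^2\le K\quad\text{for all }m\ge m_0 .$$
In particular, these $S_m$ are almost surely invertible.

The source paper's expansion conditions imply Assumption 3. Its eighth feature moments give $v<\infty$, for which fourth moments suffice. Its uniform eighth inverse moments give $K$, because $\|S_m^{-1}\|\le\|\Sigma\|\,\|\hat\Sigma_m^{-1}\|$, where $\hat\Sigma_m=\Sigma^{1/2}S_m\Sigma^{1/2}$.

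**Theorem 3 (Harm threshold).** *Let Assumptions 1–3 hold, with $\lambda>0$ and $\pi\gamma^2>0$. Set*
$$a=\frac{\lambda\mu}{\rho+\lambda\mu},\qquad c=37vK,\qquad n^\star(\lambda)=\frac{4\sigma^2d_1}{\pi\gamma^2}\Big(1+\frac{2\rho}{\lambda\mu}\Big).$$

*(i) For every $n\ge2m_0$,*
$$\Delta_n(\lambda)=a^2\Big[B_\infty-\frac{\sigma^2d_1}{n}\Big(1+\frac{2\rho}{\lambda\mu}\Big)\Big]+r_n,\qquad |r_n|\le\frac cn\Big(a^2B_\infty+\frac{2\sigma^2d}{n}\Big). \tag{1}$$
*Thus $r_n=O(B_\infty n^{-1}+n^{-2})$, uniformly in $\lambda$ and $\theta^\star$.*

*(ii) We have $B_\infty\ge\frac14\pi\gamma^2$. If valid outputs are exactly preserved, then $B_\infty=(\rho/\mu)\pi\gamma^2$.*

*(iii) The bracket in (1) is positive whenever $n>n^\star(\lambda)$. Moreover, $\Delta_n(\lambda)>0$ whenever $n\ge2m_0$ and*
$$n>n^\star(\lambda)+c+\frac{\sigma}{a}\sqrt{\frac{2cd}{B_\infty}} . \tag{2}$$

These statements contain every conclusion of the original theorem. Condition (2) makes its requirement of sufficiently large $n$ explicit. The proof is in Appendix A.3, and the constant $37$ is not optimized.

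### 4.2 How two half-samples replace the expansion

After whitening, let $Q$ be the penalty matrix and consider
$$W=(I+Q)(S_n+Q)^{-1}.$$
The normal equations express the risk exactly as a linear function of $\mathbb EW$ and $\mathbb E[WW^\top]$. Substituting $I$ for both gives the leading terms. One estimate, that both are within $c/n$ of $I$, therefore handles bias and variance for both estimators.

To obtain it, let $T_1,T_2$ be the unnormalized Gram matrices of two half-samples, of sizes $n_1,n_2$. Then
$$\|W-I\|\le\|T_1-n_1I\|\,\|T_2^{-1}\|+\|T_2-n_2I\|\,\|T_1^{-1}\| .$$
Each product has independent factors, so its second moment is $O(n)\cdot O(n^{-2})$. The resolvent identity then gives $\mathbb EW=I+O(1/n)$. Appendix A.2 contains the complete calculation, and Table 1 compares the two routes.

**Table 1: Ingredients of the random-design step.**

| | Anonymous (2026) | This proof |
|---|---|---|
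| Bias and variance | Each expanded to second order | One exact formula in $W$ |
| Dependent factors | Left to higher-moment conditions | Bounded by independent factors |
| Feature moments | Eighth | Fourth |
| Inverse moments | Eighth | Second |
| Remainder | Order stated for fixed $\lambda$ | Explicit bound proved for all $\lambda$ |

## 5 CONCLUSION

The harm threshold follows from an exact risk formula and a variance calculation on two half-samples. This route needs no Taylor remainder or higher-moment fluctuation estimate, and it proves the theorem under weaker hypotheses. Like the original result, it concerns a well-specified linear model with a population penalty matrix.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked by a human reader or a proof assistant.

## REFERENCES

Anonymous. Harm thresholds and certified masks for consistency regularization. Under review at ICLR 2027, 2026.

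Shuxiao Chen, Edgar Dobriban, and Jane H. Lee. A group-theoretic framework for data augmentation. *Journal of Machine Learning Research*, 21(245):1–71, 2020.

Edgar Dobriban and Stefan Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46(1):247–279, 2018.

David F. Findley and Ching-Zong Wei. AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, 83(2):415–450, 2002.

Arthur E. Hoerl and Robert W. Kennard. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67, 1970.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

Chi-Heng Lin, Chiraag Kaushik, Eva L. Dyer, and Vidya Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. *Journal of Machine Learning Research*, 25(91):1–85, 2024.

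Noor Islam S. Mohammad, Mahmudul Hasan, Md. Basim Al Zabir Shammo, Hasan Siddiki, and Jakaria Habib. The symmetry budget: How much group structure should a network architecture assume? *arXiv:2611.33169*, 2026.

José Luis Montiel Olea, Ryan Strong, Amilcar Velez, Zhuoheng Xu, and Haomin Yu. A simple approximation to the distribution of the ridge regression estimator. *arXiv:2608.02539*, 2026.

Jaouad Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022. Numbering follows arXiv:1912.10754.

Jaouad Mourtada and Lorenzo Rosasco. An elementary analysis of ridge regression with random design. *arXiv:2203.08564*, 2022.

Sara van de Geer. Statistical theory for high-dimensional models. *arXiv:1409.8557*, 2014.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A DEFERRED STATEMENTS AND PROOFS

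We prove the conflict bound and the risk decomposition, then combine them.

### A.1 The conflict bound (Lemma 2)

Definition 1 and Assumption 2 give
$$\pi\gamma^2=\mathbb E\big[D^2\mathbf 1\{|D|>\varepsilon_v\}\big]\le\mathbb ED^2=\theta^{\star\top}\Sigma_A\theta^\star=\frac\mu\rho B_\infty ,$$
with equality under exact preservation. For a unit vector $u$ in the range of $P$, Assumption 1 gives
$$\mu=\mathbb E\langle u,\phi(x)-\phi(Ax)\rangle^2\le2\,\mathbb E\langle u,\phi(x)\rangle^2+2\,\mathbb E\langle u,\phi(Ax)\rangle^2=4\rho .\qquad\square$$

### A.2 Risk decomposition (Proposition 4)

This step uses neither marginal preservation nor the block structure. Define
$$\beta=\Sigma^{1/2}\theta^\star,\qquad Q=\lambda\Sigma^{-1/2}\Sigma_A\Sigma^{-1/2},\qquad M=(I+Q)^{-1},\qquad b=MQ\beta .$$
Since $Q\succeq0$, we have $0\prec M\preceq I$. Also $MQ=I-M$.

**Proposition 4 (Risk decomposition).** *Under Assumption 3, for every $\lambda\ge0$ and $n\ge2m_0$,*
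$$\Big|\mathcal E_n(\lambda)-\|b\|^2-\frac{\sigma^2}{n}\operatorname{tr}(M^2)\Big|\le\frac cn\Big(\|b\|^2+\frac{\sigma^2d}{n}\Big),\qquad c=37vK .$$

*Proof.* Write
$$S=S_n,\qquad H=S-I,\qquad G=(S+Q)^{-1},\qquad U=HG,\qquad W=I-U .$$
Then $(I+Q)G=(S+Q-H)G=W$. As $G$ and $M$ are symmetric, this gives the resolvent identity
$$G=MW=W^\top M. \tag{3}$$

**Two half-samples.** Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Both are at least $\max(m_0,n/3)$. Let $T_j$ be the sum of $z_iz_i^\top$ over part $j$. Since $S+Q\succeq T_j/n$, we have $\|G\|\le n\|T_j^{-1}\|$ for either $j$. Since $nH=(T_1-n_1I)+(T_2-n_2I)$, it follows that
$$\|U\|\le\|T_1-n_1I\|\,\|T_2^{-1}\|+\|T_2-n_2I\|\,\|T_1^{-1}\| . \tag{4}$$
Variances of independent summands add entry by entry, and $\|\cdot\|\le\|\cdot\|_F$. Hence
$$\mathbb E\|T_j-n_jI\|^2\le n_jv,\qquad \mathbb E\|H\|^2\le v/n .$$
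Assumption 3 gives $\mathbb E\|T_j^{-1}\|^2\le K/n_j^2\le9K/n^2$. The two factors of each product in (4) are independent, so
$$\mathbb E\|U\|^2\le2(n_1v+n_2v)\frac{9K}{n^2}=\frac{18vK}{n}.$$

**The moments of $W$.** By (3), $U=HMW=HM-HMU$. Since $\mathbb EH=0$ and $\|M\|\le1$,
$$2\|\mathbb EU\|\le2\,\mathbb E\big[\|H\|\,\|U\|\big]\le\mathbb E\|H\|^2+\mathbb E\|U\|^2\le\frac{19vK}{n}.$$
Now $W-I=-U$ and $WW^\top-I=-U-U^\top+UU^\top$. Therefore
$$\|\mathbb EW-I\|\le\frac cn,\qquad \|\mathbb E[WW^\top]-I\|\le\frac cn . \tag{5}$$

**The exact risk.** The normal equations give
$$\Sigma^{1/2}(\hat\theta_\lambda-\theta^\star)=G(\xi-Q\beta),\qquad \xi=\frac1n\sum_{i=1}^n\epsilon_iz_i .$$
Given the features, $\xi$ has mean zero and covariance $\sigma^2S/n$. The conditional excess risk is thus $\|GQ\beta\|^2+(\sigma^2/n)\operatorname{tr}(GSG)$. Put $N=MQM=M-M^2\succeq0$. By (3),
$$GQ\beta=W^\top b,\qquad GSG=G-GQG=MW-W^\top NW .$$
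Taking expectations yields
$$\mathcal E_n(\lambda)=b^\top\mathbb E[WW^\top]\,b+\frac{\sigma^2}{n}\Big(\operatorname{tr}(M\,\mathbb EW)-\operatorname{tr}\big(N\,\mathbb E[WW^\top]\big)\Big). \tag{6}$$
Replacing each expectation in (6) by $I$ gives $\|b\|^2+(\sigma^2/n)\operatorname{tr}(M^2)$. For $C\succeq0$ and any $X$, computing the trace in an eigenbasis of $C$ shows that $|\operatorname{tr}(CX)|\le\|X\|\operatorname{tr}C$. By (5), the replacement therefore changes (6) by at most
$$\frac cn\Big(\|b\|^2+\frac{\sigma^2}{n}\operatorname{tr}(M+N)\Big).$$
Finally, $M+N=I-(I-M)^2\preceq I$, so its trace is at most $d$. $\square$

### A.3 The harm threshold (Theorem 3)

Assumption 2 gives $Q=(\lambda\mu/\rho)P$ and $P\beta=\sqrt\rho\,\theta_1^\star$. Hence $M=I-aP$ and $b=aP\beta$, so
$$\|b\|^2=a^2B_\infty,\qquad d-\operatorname{tr}(M^2)=(2a-a^2)d_1=a^2d_1\Big(1+\frac{2\rho}{\lambda\mu}\Big).$$
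At $\lambda=0$ we have $M=I$ and $b=0$. Applying Proposition 4 at $\lambda$ and at $0$ and subtracting proves (i). Part (ii) is Lemma 2.

For (iii), the bracket in (1) equals $B_\infty-\frac14\pi\gamma^2\,n^\star/n$. By (ii), it is at least $B_\infty(1-n^\star/n)$, which is positive for $n>n^\star$. Inserting this lower bound in (1) gives
$$n^2\Delta_n(\lambda)\ge a^2B_\infty\,n\,(n-n^\star-c)-2c\sigma^2d .$$
Under (2), both $n$ and $n-n^\star-c$ exceed $\sqrt{2c\sigma^2d/(a^2B_\infty)}$, so the right-hand side is positive. $\square$
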